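# Provable Dimension Detection without Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of detecting the dimension $k$ of a smooth manifold in $\mathbb{R}^d$ from an $(\epsilon,\delta)$-sampling whose adaptive neighborhood graph is given. The fastest known algorithm, due to Cheng, Wang and Wu, takes $O(d\,2^{O(k)})$ time, and its guarantee requires $\epsilon$ to be exponentially small in $k$. We give a deterministic algorithm that takes $2^{O(k)}$ time and is correct once $\epsilon$ is below a constant independent of $k$ and $d$. It reads only the unweighted graph. The running time is optimal up to the constant in the exponent: when $\epsilon/\delta$ is a large enough constant, even a randomized algorithm with access to the coordinates needs $2^{\Omega(k)}$ time. The algorithm extends to perturbations as large as the sample spacing and to a $2^{-O(k)}$ fraction of outliers. At any fixed density, this fraction is optimal in the same sense.

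## 1 Introduction

**Background.** High-dimensional data are often modeled as a finite set $P$ of samples from a manifold $\mathcal{M}\subset\mathbb{R}^d$ whose dimension $k$ is much smaller than $d$. Most methods for reconstructing $\mathcal{M}$ need to know $k$. We ask how quickly $k$ can be found from a neighborhood graph of $P$, and how dense $P$ has to be.

Throughout, $\mathcal{M}$ is smooth, compact and without boundary, and its components have positive dimension. The *local feature size* $f(x)$ is the distance from $x\in\mathcal{M}$ to the medial axis of $\mathcal{M}$. It is a 1-Lipschitz function. Let $0<\delta\leqslant\epsilon<1$. We call $P\subset\mathcal{M}$ an *$(\epsilon,\delta)$-sampling* if:

(i) $\epsilon/\delta\leqslant c_0$ for a known constant $c_0$,

(ii) every $x\in\mathcal{M}$ is within distance $\epsilon f(x)$ of a sample, and

(iii) distinct samples $p,q$ satisfy $\|p-q\|\geqslant\delta f(p)$.

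Let $n=|P|$, and let $\mathrm{nn}_P(p)$ be the distance from $p$ to the nearest other sample. The directed graph $DG(P,c)$ has an arc from $p$ to $q\neq p$ when $\|p-q\|\leqslant c\cdot\mathrm{nn}_P(p)$. Its underlying undirected graph is the *adaptive neighborhood graph* $G(P,c)$. As in [4, 11], the graph is part of the input. It is stored as adjacency lists in arbitrary order, and the name of a sample fits in a machine word.

**Previous work.** Dey et al. [9] detect the dimension from the Voronoi diagram of an $(\epsilon,\delta)$-sampling, at a cost exponential in $d$. Giesen and Wagner [11] introduced $G(P,c)$ and obtained $O(d\,2^{O(k^7\log k)})$ time by fitting flats to a neighborhood.

Cheng, Wang and Wu [4] lowered this to $O(d\,2^{O(k)})$ using principal component analysis, for $c\geqslant 26c_0$ and $\epsilon\leqslant 2^{-\Theta(k)}$. To our knowledge, this is still the best bound for $(\epsilon,\delta)$-samplings. They also handle perturbations of size $\epsilon^2f$ and a $2^{-\Theta(k)}/\log n$ fraction of outliers, in $O(d\,2^{O(k)}\log n)$ expected time. Their factor $d$ comes from computing inner products. It would disappear if exact distances were supplied at unit cost, but the unweighted graph does not supply them.

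Following Bendich et al. [2], Dey, Fan and Wang [8] recover the dimension from local homology. They need no lower bound on the sample spacing, they allow noise as large as the spacing, and their density threshold, measured against the reach, does not depend on $k$. Their algorithm uses distances to build Rips complexes. On $2^{O(k)}$ vertices, this gives a size bound of $2^{O(k^2)}$.

Much other work assumes random samples. It includes methods based on slivers [3], local PCA [16, 18] and nearest neighbor distances [19]. In that setting, Kleindessner and von Luxburg [15], Serra and Mandjes [20], and Atamanchuk, Devroye and Lugosi [1] estimate the dimension from unweighted graphs. Their guarantees rely on the randomness of the sample. They do not cover an $(\epsilon,\delta)$-sampling, whose density can vary by a factor exponential in $k$ within one neighborhood.

**Our results.** Let $c\geqslant 26c_0$, as in [4].

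- Given $G(P,c)$ and a sample $p$, a deterministic algorithm finds the dimension $k$ of the component containing $p$ in $c^{O(k)}=2^{O(k)}$ time (Theorem 4.1). It uses no coordinates or edge lengths. It requires only $\epsilon\leqslant\epsilon_0$, where $\epsilon_0$ depends on $c$ alone. This improves both the running time and the density requirement of [4, Theorem 4.1].
- For $c_0\geqslant400$ and large $k$, every randomized algorithm needs $\Omega((c_0/200)^k/c)$ probes, even if one probe can return a degree or a whole coordinate vector (Theorem 4.2). This holds however small $\epsilon$ is. For such constants, the complexity of the problem is therefore $2^{\Theta(k)}$.
- With perturbations of size $\epsilon f$ and a $2^{-O(k)}$ fraction of outliers, the dimension can be found with probability $1-\eta$ in $2^{O(k)}\log(2/\eta)$ expected time (Theorem 5.1). The threshold $\epsilon_0$ is unchanged. At fixed $\epsilon$, the outlier fraction must be exponentially small in $k$ (Theorem 5.2).

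The constants in our exponents are larger than those of [4], and $\epsilon_0$ is very small. The results are asymptotic, and we report no experiments.

The main difficulty is that the graph reveals distances only up to a constant factor. This is too coarse for fitting a flat, and counting samples within a constant radius determines $k$ only up to a constant factor. Local homology survives the distortion, but we need a small complex on which to compute it. We therefore give the $2^{O(k)}$ vertices near $p$ artificial coordinates in $\mathbb{R}^{O(k)}$ and cover an annular part of the image by grid cubes. The resulting complexes have only $2^{O(k)}$ faces in all dimensions together.

The use of local homology is taken from [2, 8], and reading homology from a map between two scales is standard [7]. Choudhary, Kerber and Raghvendra [5, 6] approximated unions of balls by grid cubes, defined maps between cubical complexes at different scales, and combined such complexes with metric embeddings. We use simple versions of their constructions.

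**Outline.** Section 2 collects the tools on embeddings and cubical complexes. Section 3 recovers the dimension of a distorted ball. Section 4 gives the algorithm and the lower bound for exact samples, and Section 5 treats noise. Section 6 concludes.

## 2 Embeddings and cubical homology

We write $B(x,r)$ for the closed Euclidean ball. We write $\tilde H_j$ for reduced homology with $\mathbb{Z}_2$ coefficients; see [12] for its basic properties. We use two known results.

**Lemma 2.1** (Kirszbraun [14]) *An $L$-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to an $L$-Lipschitz map on the whole space.*

**Lemma 2.2** ([10, 17, 21]) *Let $D$ be an integer-valued metric on a set $V$ of $m\geqslant2$ points. Let $\gamma$ be the least distortion with which $(V,D)$ embeds in a Euclidean space. A deterministic algorithm computes, in time polynomial in the size of the distance table, a map $\phi:V\to\mathbb{Q}^N$ with $N=O(\log m)$ and*

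$$D(u,v)\leqslant\|\phi(u)-\phi(v)\|\leqslant2\gamma D(u,v)\qquad\text{for all }u,v\in V.$$

Lemma 2.2 combines two algorithms. The semidefinite program of Linial, London and Rabinovich [17] finds an embedding with distortion at most $1.1\gamma$. The deterministic Johnson–Lindenstrauss algorithm [10, 21] reduces the dimension to $O(\log m)$ and loses another factor $1.1$. The remaining slack covers rounding and rescaling.

By appending zero coordinates, we may assume that $N$ is a perfect square. For a positive integer $r$, the *$r$-grid* is the subdivision of $\mathbb{R}^N$ into closed cubes by the lattice $(r/\sqrt N)\mathbb{Z}^N$. Its cubes have diameter $r$. For a finite set $Y\subset\mathbb{R}^N$, let $K(Y,r)$ be the union of the cubes of the $r$-grid that meet $B(y,r)$ for some $y\in Y$. Then

$$\bigcup_{y\in Y}B(y,r)\;\subseteq\;K(Y,r)\;\subseteq\;\bigcup_{y\in Y}B(y,2r).\tag{1}$$

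**Lemma 2.3** *Let $Y_1\subseteq Y_2\subset\mathbb{Q}^N$ be finite, and let $r$ and $a$ be positive integers. Then $K(Y_1,r)\subseteq K(Y_2,ar)$. The ranks of the maps that this inclusion induces on $\tilde H_j$, for all $j$, can be computed in time $2^{O(N)}$ times a polynomial in the input size.*

*Proof.* Write $K_1=K(Y_1,r)$ and $K_2=K(Y_2,ar)$. Call the $r$-grid fine and the $ar$-grid coarse. Every fine cube lies in a coarse cube. If the former meets $B(y,r)$, the latter meets $B(y,ar)$. So $K_1\subseteq K_2$.

We count cubes by volume, as in [13]. The unit ball of $\mathbb{R}^N$ has volume at most $(2\pi e/N)^{N/2}$. The fine cubes meeting $B(y,r)$ lie in $B(y,2r)$, so their number is at most

$$(2\pi e/N)^{N/2}\,(2\sqrt N)^N=(8\pi e)^{N/2}<9^N.$$

They can be listed by a search through touching cubes, starting from a cube that contains $y$. The same holds for the coarse cubes meeting $B(y,ar)$. A cube has $3^N$ faces, so each $K_i$ is a cell complex with at most $27^N|Y_i|$ cells.

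The inclusion is not a cellular map, so we replace it by one. Let $w=r/\sqrt N$. Define $\psi:\mathbb{R}\to\mathbb{R}$ by $\psi(iw)=aw\lfloor i/a\rfloor$ for integers $i$, with linear interpolation. Let $\Psi$ apply $\psi$ to every coordinate. Since $\psi$ maps each closed coarse interval into itself, $\Psi$ maps each coarse cube into itself. Straight segments therefore give a homotopy in $K_2$ between the inclusion and $\Psi|_{K_1}$.

On a fine interval, $\psi$ is either constant at a coarse vertex or an affine bijection onto a coarse interval. So $\Psi$ maps each fine face $C$ onto a coarse face, either homeomorphically or with a drop in dimension. Its chain map $\Psi_\#$ sends $C$ to $\Psi(C)$ in the first case and to $0$ in the second.

Let $Z_j$ be the space of reduced $j$-cycles of $K_1$, and let $B_j$ be the space of $j$-boundaries of $K_2$. The required rank is $\dim(\Psi_\#Z_j+B_j)-\dim B_j$, which Gaussian elimination computes within the stated time. □

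## 3 Homology of a distorted ball

Let $L\geqslant2$ and $k\geqslant1$ be integers. A finite set $Y\subset\mathbb{R}^N$ containing the origin is an *$L$-distorted $k$-ball* if there is a map $\pi:Y\to\mathbb{R}^k$ with $\pi(0)=0$ such that:

(B1) $\|\pi(y)-\pi(y')\|\leqslant\|y-y'\|\leqslant L\|\pi(y)-\pi(y')\|$ for all $y,y'\in Y$, and

(B2) every $z\in\mathbb{R}^k$ with $\|z\|\leqslant42L^5$ is within distance 1 of $\pi(Y)$.

The following sets depend only on $Y$ and $L$:

$$\begin{aligned}Y_1&=\{y\in Y:10L^4\leqslant\|y\|\leqslant40L^5\},&K_1&=K(Y_1,L),\\ Y_2&=\{y\in Y:\|y\|\geqslant5L^3\},&K_2&=K(Y_2,2L^2).\end{aligned}\tag{2}$$

Either complex may have homology in many degrees. We show that the image of one in the other is the homology of a single sphere.

**Lemma 3.1** *Let $Y$ be an $L$-distorted $k$-ball. The map $\tilde H_j(K_1)\to\tilde H_j(K_2)$ induced by inclusion has rank 1 if $j=k-1$, and rank 0 otherwise.*

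*Proof.* By (B1) and Lemma 2.1, there are a 1-Lipschitz map $g:\mathbb{R}^N\to\mathbb{R}^k$ and an $L$-Lipschitz map $h:\mathbb{R}^k\to\mathbb{R}^N$ such that

$$g(y)=\pi(y),\qquad h(\pi(y))=y\qquad\text{for all }y\in Y.$$

Condition (B1) also gives $\|y\|/L\leqslant\|\pi(y)\|\leqslant\|y\|$. For $\|z\|\leqslant42L^5$, use (B2) to choose $y_z\in Y$ with $\|z-\pi(y_z)\|\leqslant1$. Then

$$\|h(z)-y_z\|\leqslant L,\qquad\|z\|-1\leqslant\|y_z\|\leqslant L(\|z\|+1),\qquad\|g(h(z))-z\|\leqslant L+1.\tag{3}$$

We first bound the rank from above. Let $A=\{z\in\mathbb{R}^k:8L^3\leqslant\|z\|\leqslant42L^5\}$. For $z\in A$, (3) shows that $y_z\in Y_2$, and then $h(z)\in K_2$ by (1). So $h(A)\subseteq K_2$.

Take $x\in K_1$. By (1), some $y\in Y_1$ has $\|x-y\|\leqslant2L$. Hence $\|g(x)-\pi(y)\|\leqslant2L$. Since $10L^3\leqslant\|\pi(y)\|\leqslant40L^5$, we get $g(x)\in A$. Moreover $\|h(g(x))-y\|\leqslant2L^2$. The segment from $x$ to $h(g(x))$ thus lies in $B(y,2L^2)\subseteq K_2$. It follows that the inclusion is homotopic to the composite

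$$K_1\xrightarrow{\;g\;}A\xrightarrow{\;h\;}K_2.$$

Since $A$ is homotopy equivalent to a $(k-1)$-sphere, the rank is at most 1 for $j=k-1$ and is 0 otherwise.

We next bound the rank from below. Let $S$ be the sphere of radius $20L^4$ about the origin of $\mathbb{R}^k$. For $z\in S$, (3) gives $y_z\in Y_1$ and hence $h(z)\in K_1$. Every $x\in K_2$ is within $4L^2$ of some $y\in Y_2$, so

$$\|g(x)\|\geqslant\|\pi(y)\|-4L^2\geqslant5L^2-4L^2>0.$$

We therefore have maps

$$S\xrightarrow{\;h\;}K_1\subseteq K_2\xrightarrow{\;g\;}\mathbb{R}^k\setminus\{0\}.$$

By (3), their composite moves each point by at most $L+1<20L^4$. So it is homotopic in $\mathbb{R}^k\setminus\{0\}$ to the inclusion of $S$, which is nonzero on $\tilde H_{k-1}$. The middle map is then nonzero on $\tilde H_{k-1}$ as well. □

## 4 Dimension detection

We show that the graph metric near a sample can be realized as a distorted ball. Fix $c\geqslant26c_0$ and define

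$$b=\lceil c\rceil,\qquad L=5b^4,\qquad t=42L^5,\qquad\Lambda=60b^2t,\qquad\epsilon_0=\frac1{b\Lambda^2}.\tag{4}$$

These numbers depend only on $c$. Note that $b\geqslant26$ and $\delta\geqslant26\epsilon/c\geqslant26\epsilon/b$. In Sections 4.1–4.3 we assume that $\epsilon\leqslant\epsilon_0$.

To reuse the lemmas in Section 5, we allow the samples to lie off the manifold. Write $\bar q$ for the point of $\mathcal{M}$ closest to $q$. A finite set $Q\subset\mathbb{R}^d$ is a *perturbed $(\epsilon,\delta)$-sampling* if $1\leqslant\epsilon/\delta\leqslant c_0$ and:

(Q1) $\|q-\bar q\|\leqslant\epsilon f(\bar q)$ for every $q\in Q$,

(Q2) for every $x\in\mathcal{M}$, some $q\in Q$ has $\|x-\bar q\|\leqslant\epsilon f(x)$, and

(Q3) distinct $q,s\in Q$ satisfy $\|q-s\|\geqslant\delta f(\bar q)$ and $\|\bar q-\bar s\|\geqslant\delta f(\bar q)/2$.

Every $(\epsilon,\delta)$-sampling satisfies these conditions.

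### 4.1 Projection onto the tangent space

We need two estimates of Giesen and Wagner [11], which also appear as [4, Lemmas 4.1 and 4.2].

**Lemma 4.1** *Let $a\in\mathcal{M}$, let $\mathcal{T}_a$ be the affine tangent space at $a$, and let $0<\tau<1/4$.*

(i) *Every point of $\mathcal{M}\cap B(a,\tau f(a))$ is within distance $\tau^2f(a)/2$ of $\mathcal{T}_a$.*

(ii) *Every point of $\mathcal{T}_a\cap B(a,\tau f(a))$ is within distance $2\tau^2f(a)$ of $\mathcal{M}$.*

Fix a perturbed sampling $Q$ and a sample $p\in Q$. Translate and scale so that

$$\bar p=0,\qquad\epsilon f(\bar p)=1.$$

Let $\mathcal{T}=\mathcal{T}_{\bar p}$ and $k=\dim\mathcal{T}$. Let $\hat q$ be the orthogonal projection of $\bar q$ onto $\mathcal{T}$, and put $Q(r)=\{q\in Q:\|\bar q\|\leqslant r\}$. Since $\epsilon\Lambda\leqslant0.1$, the Lipschitz property of $f$ gives

$$0.9\leqslant\epsilon f(x)\leqslant1.1\qquad\text{for }x\in\mathcal{M}\cap B(0,\Lambda).\tag{5}$$

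We apply Lemma 4.1 with $a=\bar p$ and $\tau=\epsilon\Lambda$. Since $\epsilon\Lambda^2\leqslant1/b$, its two distance bounds are at most $1/(2b)$ and $2/b$. The next lemma is a variant of [4, Lemmas 4.3 and 5.2].

**Lemma 4.2** *The following hold.*

(i) *Every $q\in Q(\Lambda)$ has $\|q-\hat q\|\leqslant1.2$. Distinct $q,s\in Q(\Lambda)$ have $\|\hat q-\hat s\|\geqslant10/b$.*

(ii) $|Q(\Lambda)|\leqslant(b\Lambda)^k$.

(iii) *For $z\in\mathcal{T}$ with $\|z\|\leqslant\Lambda-2$, some $q\in Q(\Lambda)$ has $\|z-\hat q\|\leqslant\|z-\bar q\|\leqslant1.2$ and $\|z-q\|\leqslant2.3$.*

(iv) *Every $q\in Q(\Lambda-4)$ has $23/c\leqslant\mathrm{nn}_Q(q)\leqslant6$.*

*Proof.* For (i), (Q1) and (5) give $\|q-\bar q\|\leqslant1.1$, and Lemma 4.1(i) gives $\|\bar q-\hat q\|\leqslant1/(2b)$. By (Q3) and (5), $\|\bar q-\bar s\|\geqslant11.7/b$. Projection shortens this distance by at most $1/b$.

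For (ii), the open balls of radius $5/b$ in $\mathcal{T}$ about the points $\hat q$ are disjoint. They lie in a ball of radius $\Lambda+5/b$, so there are at most $(b\Lambda/5+1)^k$ of them.

For (iii), Lemma 4.1(ii) gives $x\in\mathcal{M}$ with $\|z-x\|\leqslant2/b<0.1$. By (Q2) and (5), some $q$ has $\|x-\bar q\|\leqslant1.1$. Then $q\in Q(\Lambda)$ and $\|q-\bar q\|\leqslant1.1$, and the claims follow.

The lower bound in (iv) holds because $\delta f(\bar q)\geqslant0.9\cdot26/c$. For the upper bound, choose $z\in\mathcal{T}$ at distance 2 from $\hat q$, and let $s$ be the sample that (iii) provides for $z$. Then $s\neq q$ and $\|q-s\|\leqslant1.2+2+2.3<6$. □

Since $p$ was arbitrary, (iv) also shows that

$$\mathrm{nn}_Q(q)\leqslant6\epsilon f(\bar q)\qquad\text{for every }q\in Q.\tag{6}$$

### 4.2 Upper and lower bounds of graph distances

We regard an undirected edge as two opposite arcs. A directed graph $\Gamma$ whose vertex set contains $Q$ is *regular at $p$* if the following hold for every $q\in Q(\Lambda/4)$.

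(R1) Every out-neighbor $s$ of $q$ belongs to $Q$ and has $\|\bar q-\bar s\|\leqslant7b$.

(R2) Every $s\in Q\setminus\{q\}$ with $\|q-s\|\leqslant23$ is an out-neighbor of $q$.

**Lemma 4.3** *Both $DG(Q,c)$ and $G(Q,c)$ are regular at $p$.*

*Proof.* Property (R2) follows from Lemma 4.2(iv). For (R1), let $\rho=\|\bar q-\bar s\|$ and $f^*=\max\{f(\bar q),f(\bar s)\}$. In either graph, (6) gives $\|q-s\|\leqslant6b\epsilon f^*$. By (Q1), (5) and the Lipschitz property,

$$\rho\leqslant(6b+2)\epsilon f^*\leqslant(6b+2)(1.1+\epsilon\rho).$$

Since $(6b+2)\epsilon\leqslant0.01$, we get $\rho\leqslant(6.6b+2.2)/0.99\leqslant7b$. □

Let $\mathrm{hop}(q,s)$ be the least number of arcs on a directed path from $q$ to $s$ in $\Gamma$. Define

$$V=\{q:\mathrm{hop}(p,q)\leqslant t\},\qquad D(q,s)=\max\{\mathrm{hop}(q,s),\mathrm{hop}(s,q)\}.$$

The paths are allowed to leave $V$. If $D$ is finite on $V$, it is a metric on $V$.

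**Lemma 4.4** *Assume that $\Gamma$ is regular at $p$.*

(i) *Every vertex reachable from $V$ by at most $2bt$ arcs lies in $Q(\Lambda/4)$.*

(ii) *For $q,s\in V$, we have $D(q,s)\leqslant2bt$ and*

$$\frac1{7b}\|\hat q-\hat s\|\leqslant D(q,s)\leqslant\frac b5\|\hat q-\hat s\|.$$

(iii) *Every $z\in\mathcal{T}$ with $\|z\|\leqslant2t$ is within distance 2 of $\hat q$ for some $q\in V$.*

*Proof.* We have $7b(t+2bt)\leqslant15b^2t=\Lambda/4$. By (R1) and induction, a vertex reached from $p$ by $j\leqslant t+2bt$ arcs lies in $Q(7bj)$. This proves (i) and shows that $V\subseteq Q(7bt)$.

We claim that

$$\mathrm{hop}(q,s)\leqslant\lceil\|\hat q-\hat s\|/10\rceil\qquad\text{for }q,s\in Q(7bt).\tag{7}$$

Assume $q\neq s$, and let $j$ be the right-hand side. By Lemma 4.2(i), $j\geqslant1$. Divide the segment from $\hat q$ to $\hat s$ into $j$ equal parts, with endpoints $z_0,\ldots,z_j$. Put $q_0=q$ and $q_j=s$. For $0<i<j$, let $q_i$ be the sample that Lemma 4.2(iii) provides for $z_i$. Every $q_i$ lies in $Q(7bt+2)\subseteq Q(\Lambda/4)$ and is within $2.3$ of $z_i$. Consecutive samples are thus at most $14.6$ apart. By (R2), they coincide or are joined by an arc, which proves (7).

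For (ii), let $q,s\in V$ be distinct. Since $\|\hat q-\hat s\|\leqslant14bt$, (7) gives $D(q,s)\leqslant2bt$. Since $\|\hat q-\hat s\|\geqslant10/b$, it also gives

$$D(q,s)\leqslant\frac{\|\hat q-\hat s\|}{10}+1\leqslant\frac{1+b}{10}\|\hat q-\hat s\|\leqslant\frac b5\|\hat q-\hat s\|.$$

By (i), a shortest path from $q$ to $s$ stays in $Q(\Lambda/4)$. Applying (R1) to its arcs yields $\|\hat q-\hat s\|\leqslant\|\bar q-\bar s\|\leqslant7bD(q,s)$.

For (iii), let $q$ be the sample that Lemma 4.2(iii) provides for $z$. Then $q\in Q(2t+2)$, and (7) gives $\mathrm{hop}(p,q)\leqslant\lceil(2t+2)/10\rceil\leqslant t$. □

### 4.3 Algorithmic results

The algorithm uses only the graph and the constants in (4). It does not need to know $\epsilon$, $\delta$, $d$ or $n$.

GRAPHDIM$(\Gamma,p,c)$:

1. Find $V$ by a breadth-first search of depth $t$ from $p$.
2. Compute $D$ on $V$ by a breadth-first search of depth $2bt$ from every $q\in V$. Report failure if $|V|=1$ or if some search misses a vertex of $V$.
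3. Compute the embedding $\phi$ of Lemma 2.2. Set $y_q=4b(\phi(q)-\phi(p))$ and $Y=\{y_q:q\in V\}$.
4. Form $K_1$ and $K_2$ as in (2). Compute the ranks of all maps $\tilde H_j(K_1)\to\tilde H_j(K_2)$ by Lemma 2.3.
5. If exactly one $j$ has nonzero rank, output $j+1$. Otherwise report failure.

**Lemma 4.5** *If $\Gamma$ is regular at $p$, then* GRAPHDIM$(\Gamma,p,c)$ *outputs $k$ in $c^{O(k)}$ time. The constant in the exponent is absolute.*

*Proof.* By Lemma 4.4(ii) and (iii), step 2 does not fail. By Lemma 4.4(ii), the map $q\mapsto\hat q$ embeds $(V,D)$ with distortion at most $7b^2/5$. Lemmas 2.2 and 4.4(ii) then give

$$\frac47\|\hat q-\hat s\|\;\leqslant\;4bD(q,s)\;\leqslant\;\|y_q-y_s\|\;\leqslant\;\frac{56b^3}5D(q,s)\;\leqslant\;\frac{56b^4}{25}\|\hat q-\hat s\|.$$

Identify $\mathcal{T}$ with $\mathbb{R}^k$ and set $\pi(y_q)=\hat q/2$. The display gives (B1) with $L=5b^4$. Lemma 4.4(iii) gives (B2), because $t=42L^5$. So $Y$ is an $L$-distorted $k$-ball, and the output is $k$ by Lemma 3.1.

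By Lemmas 4.4(i) and 4.2(ii), all searches stay within a set of at most $(b\Lambda)^k=c^{O(k)}$ vertices. We keep the visited names in a balanced search tree, so steps 1 and 2 take $c^{O(k)}$ time. Step 3 is polynomial in $|V|$ and $\log c$. So is step 4, because $N=O(\log|V|)$ and hence $2^{O(N)}=|V|^{O(1)}$. □

Lemmas 4.3 and 4.5, with $Q=P$, give our main result.

**Theorem 4.1** *Let $P$ be an $(\epsilon,\delta)$-sampling of a smooth manifold in $\mathbb{R}^d$ with $\epsilon/\delta\leqslant c_0$, and let $c\geqslant26c_0$. Assume that $\epsilon\leqslant\epsilon_0$, where $\epsilon_0=c^{-O(1)}$ is defined in (4) and is independent of $k$ and $d$. Given only $c$, a vertex $p$, and the unweighted graph $G(P,c)$ or $DG(P,c)$,* GRAPHDIM *deterministically outputs the dimension $k$ of the component containing $p$ in $c^{O(k)}$ time. For constant $c$, the running time is $2^{O(k)}$.*

### 4.4 Lower bound

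We now give the algorithm more power. The samples are named $1,\ldots,n$. One *probe* may ask for all coordinates of a sample, its degree, the $i$th entry of its adjacency list in $G(P,c)$, or whether two samples are adjacent. All other computation is free, and $n,d,\epsilon,\delta,c$ are known.

In this subsection we assume that

$$c_0\geqslant400,\quad c\geqslant26c_0,\quad0<\epsilon\leqslant\frac1{2c},\quad\delta=\frac\epsilon{c_0},\quad k\geqslant\log_2c,\quad d\geqslant k+3.\tag{8}$$

Let $\mathbb{S}^k$ be the unit sphere, and fix $o\in\mathbb{S}^1$. The manifolds

$$\mathcal{M}_0=\mathbb{S}^k\times\{o\},\qquad\mathcal{M}_1=\mathbb{S}^k\times\mathbb{S}^1$$

lie in $\mathbb{R}^{k+3}\subseteq\mathbb{R}^d$, and both have $f\equiv1$. We construct samplings of them that share a dense set $X\subset\mathcal{M}_0$, such that few edges leave $X$. The delicate point is to give each vertex of $X$ the same degree in both graphs.

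Let $F$ be a maximal $4\delta$-separated subset of $\mathbb{S}^k$, and let $W$ be a maximal $(\epsilon/4)$-separated subset. For $x\in\mathbb{S}^k$, let $\mu(r)$ be the volume of $\mathbb{S}^k\cap B(x,r)$ divided by that of the unit $k$-ball. Then

$$\mu(r)=k\int_0^r\rho^{k-1}(1-\rho^2/4)^{(k-2)/2}\,d\rho,$$

so $(0.8r)^k\leqslant\mu(r)\leqslant r^k$ for $r\leqslant1$. The caps of radius $4\delta$ about $F$ cover the sphere, and the open caps of radius $\epsilon/8$ about $W$ are disjoint. Hence, for $8\delta\leqslant r\leqslant1$,

$$|F\cap B(x,r)|\geqslant\frac{\mu(r-4\delta)}{\mu(4\delta)}\geqslant\Big(\frac r{10\delta}\Big)^k,\tag{9}$$

$$|W\cap B(x,c\delta+\epsilon/2)|\leqslant\frac{\mu(2c\delta)}{\mu(\epsilon/8)}\leqslant\Big(\frac{20c}{c_0}\Big)^k,\qquad\frac{|W|}{|F|}\leqslant\frac{\mu(4\delta)}{\mu(\epsilon/8)}\leqslant\Big(\frac{40}{c_0}\Big)^k.\tag{10}$$

Give each $x\in F$ a partner $x'\in\mathbb{S}^k$ at distance $\delta$. Let $X$ consist of the points $(x,o)$ and $(x',o)$ for $x\in F$.

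Extend $\{o\}$ to a maximal $4\delta$-separated subset of $\mathbb{S}^1$, and call the added points *levels*. There are at most $2/\delta$ levels. A level $a$ is *low* if $\|a-o\|\leqslant c\delta$, and *high* otherwise. The low levels lie on an arc of length at most $\pi c\delta$, so there are at most $c$ of them. For a low level $a$, put

$$r_a=\sqrt{\delta^2+\|a-o\|^2/c^2}\;\in\;[\delta,\sqrt2\,\delta].$$

For every $w\in W$ and every level $a$, we choose two points $u,u'\in\mathbb{S}^k$.

- If $a$ is high, take $u=w$ and any $u'$ at distance $\delta$ from $w$.
- If $a$ is low, assign to $(w,a)$ its own point $x\in F\cap B(w,\epsilon/10)$. Take $u$ and $u'$ at distance $\delta$ from $x$, at distance at least $\delta$ from $x'$, and at distance $r_a$ from each other.

The assignment is possible because the balls $B(w,\epsilon/10)$ are disjoint and, by (9), each contains at least $4^k\geqslant c$ points of $F$. To find $u$ and $u'$, note that the points of $\mathbb{S}^k$ at distance $\delta$ from $x$ form a $(k-1)$-sphere of radius $\delta'\geqslant0.9\delta$. Take a great circle of it through $x'$. The half of this circle opposite $x'$ contains two points at distance $r_a\leqslant2\delta'$, and both are at least $\sqrt2\,\delta'\geqslant\delta$ from $x'$.

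Let $E_1$ consist of the points $(u,a),(u',a)$ for all pairs $(w,a)$. Let $E_0$ consist of the points $(u,o),(u',o)$ for the pairs with $a$ low. Put

$$P_0=X\cup E_0,\qquad P_1=X\cup E_1,\qquad\beta=2c\,(200/c_0)^k.$$

**Lemma 4.6** *Assume (8).*

(i) *$X$ and $P_0$ are $(\epsilon,\delta)$-samplings of $\mathcal{M}_0$, and $P_1$ is an $(\epsilon,\delta)$-sampling of $\mathcal{M}_1$.*

(ii) *$G(P_0,c)$ and $G(P_1,c)$ induce the same graph on $X$, and each vertex of $X$ has the same degree in both.*

(iii) *Each vertex of $X$ has degree at least $(c/10)^k$, and at most a fraction $\beta$ of its neighbors lie outside $X$.*

*Proof.* The points attached to one $x\in F$ lie within $\delta$ of $x$. So points attached to different elements of $F$ are at least $2\delta$ apart, and all nearest neighbor distances in $X$ and in $P_0$ equal $\delta$.

In $P_1$, points with different $\mathbb{S}^1$-coordinates are at least $4\delta$ apart. Different pairs on the same level are at least $2\delta$ apart. The nearest neighbor distance is therefore $r_a$ on a low level $a$, and $\delta$ on $X$ and on the high levels.

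Every point of $\mathcal{M}_0$ is within $4\delta$ of $X$. Every point of $\mathcal{M}_1$ is within $4\delta+\epsilon/4+\epsilon/10+\delta\leqslant\epsilon$ of $P_1$. This proves (i).

For (ii), two points of $X$ are adjacent in either graph exactly when their distance is at most $c\delta$. Let $(v,o)\in X$. It has no neighbor on a high level. A point $(u,a)\in E_1$ on a low level is its neighbor exactly when

$$\|v-u\|^2+\|a-o\|^2\leqslant c^2r_a^2=c^2\delta^2+\|a-o\|^2.$$

This says that $\|v-u\|\leqslant c\delta$, which is the condition for $(u,o)\in E_0$ to be its neighbor in $G(P_0,c)$.

For (iii), apply (9) with $r=c\delta$. If $v\in F$, we count its partner in place of $v$ itself. The degree is thus at least $(c/10)^k$. A neighbor outside $X$ comes from a pair $(w,a)$ with $a$ low and $\|v-w\|\leqslant c\delta+\delta+\epsilon/10$. By (10), there are at most $2c(20c/c_0)^k=\beta(c/10)^k$ such neighbors. □

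**Theorem 4.2** *Assume (8). Consider a randomized algorithm that is given an $(\epsilon,\delta)$-sampling in $\mathbb{R}^d$ and a sample whose component has dimension $k$ or $k+1$. If it finds this dimension with probability at least $2/3$ on every such input, then it makes more than*

$$\frac1{24c}\Big(\frac{c_0}{200}\Big)^k$$

*probes in the worst case.*

*Proof.* Suppose that it makes at most $\ell\leqslant1/(12\beta)$ probes. We first pad the two inputs so that they have the same size and guessing names does not help.

Let $\nu=\lceil4/\epsilon\rceil$. Either $\nu$ or $\nu+1$ equally spaced points form an $(\epsilon,\delta)$-sampling of a unit circle. We add such circles at distance at least 10 from all other components. This keeps $f\equiv1$ and creates no edges between components, since all edges have length less than 1.

Add $|E_1|-|E_0|$ circles to each input, with $\nu+1$ samples per circle in $P_0$ and $\nu$ in $P_1$. The inputs now have equal size. Call their samples outside $X$ *hidden*. Then add the same further sampled circles to both inputs, until the number of hidden samples is at most $\beta(n-2\ell-1)$.

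Name the samples by a uniformly random bijection. Independently, order each adjacency list uniformly at random. Start the algorithm at a fixed point of $X$. We reveal for free the coordinates of every sample named in a probe or in its answer, and we call the probe *lucky* if one of these samples is hidden. By Lemma 4.6(ii), each transcript without a lucky probe has the same probability under the two inputs.

Condition on such a transcript of fewer than $\ell$ probes. The unseen names and the unread list entries are still uniformly distributed among the remaining possibilities. So a new name chosen by the algorithm is hidden with probability at most $\beta$. By Lemma 4.6(iii), $\ell$ is at most half the degree of any vertex of $X$. An unread entry in the list of such a vertex is therefore hidden with probability at most $2\beta$. The samples on the common circles have no hidden neighbors.

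A probe involves either at most two chosen names, or one chosen name and one list entry. So the next probe is lucky with probability at most $3\beta$, and some probe is lucky with probability at most $3\beta\ell\leqslant1/4$. The probabilities of outputting $k$ on the two inputs then differ by at most $1/4$. Correctness requires a difference of at least $1/3$, a contradiction. □

For $c=26c_0$ and large $k$, Theorems 4.1 and 4.2 determine the complexity as $c_0^{\Theta(k)}$, uniformly in $c_0\geqslant400$.

## 5 Noisy case

We call $P\subset\mathbb{R}^d$ an *$(\epsilon,\delta,\sigma)$-noisy-sampling* if it contains a perturbed $(\epsilon,\delta)$-sampling $Q$ with $|P\setminus Q|\leqslant\sigma|P|$. The points of $P\setminus Q$ are *outliers*. Their positions are unrestricted, and the algorithm is not told which points they are. In this section all components of $\mathcal{M}$ have dimension $k$.

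This model contains that of Cheng, Wang and Wu when $\epsilon\leqslant1/(6c_0)$. They require $\|q-\bar q\|\leqslant\epsilon^2f(\bar q)$ in place of (Q1), and the second half of (Q3) then follows from [4, Lemma 5.1]. Like them, we use the directed graph $DG(P,c)$. We keep the constants (4), and we assume $\epsilon\leqslant\epsilon_0$ in Sections 5.1 and 5.2.

### 5.1 Sparsity of outliers

A sample $p$ is *clean* if $p\in Q$ and no outlier is within distance $(\Lambda/2)\epsilon f(\bar p)$ of $\bar p$.

**Lemma 5.1** *$DG(P,c)$ is regular at every clean sample $p$.*

*Proof.* Normalize at $p$ as in Section 4.1, and take $q\in Q(\Lambda/4)$. The ball $B(q,6b)$ lies in $B(0,\Lambda/2)$, so it contains no outlier. By Lemma 4.2(iv), $\mathrm{nn}_P(q)=\mathrm{nn}_Q(q)\leqslant6$. Hence $q$ has the same out-neighbors in $DG(P,c)$ as in $DG(Q,c)$, and Lemma 4.3 applies. □

The next proof adapts the charging argument of [4, Lemma 5.6].

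**Lemma 5.2** *If $\sigma\leqslant(b\Lambda)^{-k}/8$, at least three quarters of the samples are clean.*

*Proof.* Fix an outlier $z$. Let $S$ be the set of $q\in Q$ with $\|z-\bar q\|\leqslant(\Lambda/2)\epsilon f(\bar q)$. If $S$ is nonempty, choose $p\in S$ with the largest $f(\bar p)$. Every $q\in S$ then has $\|\bar q-\bar p\|\leqslant\Lambda\epsilon f(\bar p)$. By Lemma 4.2(ii), $|S|\leqslant(b\Lambda)^k$. Including the outliers themselves, at most $\sigma n(1+(b\Lambda)^k)\leqslant n/4$ samples are not clean. □

### 5.2 Algorithmic results

A run from a sample that is not clean may be wrong or slow. We take a majority vote, as in [4]. Since $k$ is unknown, we control the slow runs by a time limit that doubles in each round.

NOISYGRAPHDIM$(c,\eta)$: for $i=1,2,\ldots$, do the following.

1. Draw $l_i=8(i+\lceil\ln(1/\eta)\rceil)$ samples from $P$, independently and uniformly.
2. Run GRAPHDIM on $DG(P,c)$ from each of them, abandoning a run after $2^i$ steps.
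3. If more than $l_i/2$ runs output the same dimension, return it.

**Theorem 5.1** *Let $P$ be an $(\epsilon,\delta,\sigma)$-noisy-sampling of a smooth $k$-dimensional manifold in $\mathbb{R}^d$, and let $c\geqslant26c_0$. Assume that $\epsilon\leqslant\epsilon_0$ and $\sigma\leqslant(b\Lambda)^{-k}/8=c^{-O(k)}$. Given the unweighted graph $DG(P,c)$ and $\eta\in(0,1)$,* NOISYGRAPHDIM *returns $k$ with probability at least $1-\eta$, in $c^{O(k)}\log(2/\eta)$ expected time.*

*Proof.* Call a round *good* if more than half of its samples are clean. By Lemma 5.2 and Hoeffding's inequality, round $i$ fails to be good with probability at most $e^{-l_i/8}\leqslant\eta e^{-i}$. So all rounds are good with probability at least $1-\eta$.

By Lemmas 5.1 and 4.5, a run from a clean sample outputs $k$ within $T=c^{O(k)}$ steps unless it is abandoned. A good round therefore cannot return a wrong answer. A good round with $i\geqslant i_0=\lceil\log_2T\rceil$ returns $k$. This proves correctness.

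Round $i$ takes $O(l_i2^i)$ time. For $i>i_0$, it is reached only if round $i-1$ was not good. The expected time is thus

$$O\Big(\sum_{i\leqslant i_0}l_i2^i+\sum_{i>i_0}l_i2^ie^{-(i-1)}\Big)=c^{O(k)}\log(2/\eta).\qquad\square$$

Taking $\eta=1/n$ gives the success probability of [4, Theorem 5.1] in $2^{O(k)}\log n$ expected time.

### 5.3 Limit on the outlier fraction

If $\epsilon$ does not depend on $k$, no amount of computation can handle more than an exponentially small fraction of outliers.

**Theorem 5.2** *Assume (8), and let $\sigma\geqslant(2/\delta)(40/c_0)^k$. There is a set that is both an $(\epsilon,\delta)$-sampling of a connected $(k+1)$-dimensional manifold and an $(\epsilon,\delta,\sigma)$-noisy-sampling of a connected $k$-dimensional manifold.*

*Proof.* Take $P_1=X\cup E_1$ from Section 4.4. By Lemma 4.6(i), $P_1$ is an $(\epsilon,\delta)$-sampling of $\mathcal{M}_1$ and $X$ is one of $\mathcal{M}_0$. There are at most $2/\delta$ levels, so (10) gives

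$$\frac{|E_1|}{|P_1|}\leqslant\frac{(2/\delta)\cdot2|W|}{2|F|}\leqslant\frac2\delta\Big(\frac{40}{c_0}\Big)^k.\qquad\square$$

## 6 Conclusion

The unweighted adaptive neighborhood graph determines the dimension at a sampling density independent of $k$ and $d$. The dimension can be read from it in $2^{O(k)}$ time, and for $c_0\geqslant400$ no algorithm achieves $2^{o(k)}$, even with the coordinates.

We have not optimized the constants. Our proof gives $\epsilon_0=\Theta(c^{-45})$, and the bases of the exponentials in the upper and lower bounds are far apart. The lower bound also uses manifolds with many components. We leave open the exact base, and whether the lower bound holds for connected manifolds or for $c_0$ close to 1.
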